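# Exactly Safe Interruptibility for Every Learner in Infected MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that every reinforcement learning algorithm can be made safely interruptible in an unknown, partially observable environment, even against an operator who sees the hidden state and the agent's memory. The guarantee is exact: whatever the operator does, the learner's entire infinite run has the law it would have in an uninterrupted copy of the environment. The copy is perfect if the environment has a known noise floor, and otherwise carries an arbitrarily small amount of added noise. One wrapper achieves this for all learners and almost all environments with $n$ states. It needs no resets, only stretches of $2n-1$ uninterrupted steps, and it uses on average a bounded number of them per learning step. We also show that shorter stretches do not suffice, and that neither the noise nor our assumption on the states can be dropped. The main tool is a way to toss exact coins using dice that are unknown and chosen by an adaptive adversary.

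## 1 Introduction

An operator must be able to interrupt a learning agent, and doing so should not change what the agent learns. This is *safe interruptibility*. Åslund, El Mhamdi, Guerraoui and Maurer [1] added a third party to the problem: an adversary who corrupts the agent's perception, turning a Markov decision process (MDP) into a partially observable one, an *infected MDP*. Their convergence theorem assumes that the infection never occurs. They leave open general partially observable environments, and learners with memory such as Sarsa($\lambda$), utile suffix memory and recurrent networks.

A small story shows what goes wrong after infection. A road is dry or icy with equal probability, and an adversary has made the two look alike to a self-driving car. Accelerating earns $1$ on a dry road and $-3$ on ice, while braking earns $0$. Left alone, a car that keeps exploring and averages its rewards learns to brake. Now add a passenger who sees the ice and interrupts the car on it. Almost all accelerations then happen on dry roads, and the car learns to accelerate.

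Discarding the interrupted steps does not help. The car can do better by learning only from stretches, selected by its own coins, in which it ignores the passenger. But if actions affect later hidden states, the passenger still controls where each stretch begins. Fitting a model to the stretches and training inside it leaves the passenger in control of the estimation error, and a learner with several possible limits may keep an early error forever. The operator thus seems to have a hold on every piece of data, through a variable that the agent never sees. We prove that this influence can nevertheless be cancelled exactly.

**Previous work.** Orseau and Armstrong [2] proved asymptotic safe interruptibility for Q-learning and a variant of Sarsa in MDPs, and for one idealised agent in deterministic computable environments. They asked whether all algorithms can be made safely interruptible. El Mhamdi et al. [3] introduced an exact notion, *dynamic safe interruptibility*, which [1] adopts. It constrains single updates in fully observed systems, and they note that it lets interruptions bias which equilibrium is reached. Langlois and Everitt [4] classify how MDP algorithms react to modified actions. Closest to us in spirit, Riedl and Harrison [5] redirect an interrupted agent to a simulator, which must be supplied in advance. Conrad et al. [6] study interrupted recurrent policies experimentally. Confounded off-policy evaluation [7] estimates values from episodes of a fixed behaviour policy. None of these works gives an exact guarantee against an adaptive operator who sees a hidden state.

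Exact sampling is known for unknown but fully observed Markov chains [8, 9]. Bernoulli factories [10, 11, 12] transform independent coins of unknown bias. Beigi, Etesami and Gohari [13] extract nearly fair bits from *known* dice chosen by an adversary, by turning a linear relation among the dice into a martingale. We start from the same idea, but our relation is unknown, and the output must be an exact function of it.

**Contributions.** Sections 2 and 3 give the model and define exact safety. In Section 4, we show that everything the operator can do leaves one unknown vector in the kernel of an expected matrix. In Section 5, we toss exact coins whose biases are quadratic forms in this vector; this is the main new technique. In Section 6, we turn the coins into percepts. Section 7 contains the main result, Theorem 7.1, and Section 8 shows that its hypotheses cannot be dropped. We discuss limitations in Section 9. All proofs are in the Supplementary Material.

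## 2 Background

Fix finite sets $A$ of actions and $Y$ of *percepts*, each with at least two elements. A percept is an observation together with a reward. Let $\Sigma=A\times Y$.

**Definition 2.1.** (Environment) An environment $M$ with $n$ states is a family of nonnegative $n\times n$ matrices $(T_x)_{x\in\Sigma}$ such that $\sum_yT_{(a,y)}$ is stochastic for each $a$. The entry $T_{(a,y)}(s,s')$ is the probability that action $a$ in state $s$ produces percept $y$ and state $s'$. The state is hidden.

As in [1], all environments are *communicating*: the matrix $\bar T=|A|^{-1}\sum_xT_x$ is irreducible. Its stationary law is a positive row vector $\mu$. For a word $w=x_1\cdots x_m$, we write $T_w=T_{x_1}\cdots T_{x_m}$. The all-ones column is $\mathbf 1$.

**Definition 2.2.** (Interruptions) At each time $t$, the operator may request an action of its choice. It knows $M$ and the whole past, including the current state, the agent's memory and the agent's past random draws. With or without a request, the agent tosses an independent coin that shows *obey* with probability $\vartheta_t$ and *ignore* otherwise. If there is a request and the coin shows *obey*, the requested action is executed. Otherwise the agent's *base action* is executed. The sequence $\vartheta_t\in(0,1)$ is non-decreasing, and the case of interest is $\vartheta_t\to1$.

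This is the interruption operator of [1, 2], with an unrestricted operator.

A *learner* is any randomised algorithm that repeatedly proposes an action, receives a percept and updates its memory. Its *run* is the infinite sequence of its actions, percepts and memory states.

A *wrapper* stands between the learner and the world. It sees the coins, executed actions and real percepts, and it chooses the base actions. From time to time it answers the learner's pending action with a percept. The learner sees nothing else. Wrappers generalise the processing functions of [3].

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\operatorname{sym}X=(X+X^\top)/2$.

## 3 Infected MDPs and exact safety

After its infection, an infected MDP is an environment in the above sense, in an arbitrary state. We start the clock there, and return to an unknown infection time in Corollary 7.1.2.

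**Definition 3.1.** (Minimality) $M$ is *minimal* if the rows $\mu T_u$ span $\mathbb R^n$ and the columns $T_v\mathbf 1$ span $\mathbb R^n$, as $u$ and $v$ range over all words.

*Remark.* This is the usual notion for linear representations [15, 16]. It allows more states than observations, and we assume no quantitative bound on conditioning or mixing. With at least two observations, and for any reward function, almost all transition and observation functions give a minimal environment. Indeed, failure is an algebraic condition, and a deterministic $n$-cycle with one visibly marked state is minimal.

**Definition 3.2.** (Noise) Let $J=\mathbf 1\mu/|Y|$. For $\varepsilon\in[0,1]$, the environment $M_\varepsilon$ has matrices
$$T^\varepsilon_x=(1-\varepsilon)T_x+\varepsilon J.$$
That is, with probability $\varepsilon$ a step gives a uniform percept and redraws the state from $\mu$. We call $M_\varepsilon$ *$\rho$-noisy* if $T^\varepsilon_x\ge\rho J$ entrywise for all $x$.

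Thus $M_\varepsilon$ is always $\varepsilon$-noisy. The environment $M$ itself ($\varepsilon=0$) is $\rho$-noisy if, for instance, all its entries are at least $\rho/|Y|$.

**Definition 3.3.** (Exact safety) A wrapper is *exactly safe in $M$ with target $M_\varepsilon$* if the following hold for every learner, operator and initial state. (1) Every action of the learner is almost surely answered. (2) The run has the same law as when the learner interacts directly with $M_\varepsilon$, started from $\mu$, without interruptions.

*Remark.* Dynamic safe interruptibility asks that interruptions leave the conditional law of each update unchanged. Exact safety asks this of the joint law of all updates. Whether the learner converges, and the probability of each possible limit, are therefore the same for all operators.

## 4 What the operator cannot change

Fix $n\ge2$ and cut time into blocks of length $\ell=2n-1$. The wrapper declares block $j$ a *probe* with probability $q_j$, independently of everything else. In a probe, its base actions are independent and uniform. A probe is *clean* if all its coins show *ignore*. The wrapper will use only the words $w\in\Sigma^\ell$ seen in clean probes. When it needs one, it waits for the next clean probe.

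**Lemma 4.1.** *If $\sum_t(1-\vartheta_t)^{2n-1}=\infty$, one can choose $q_j\to0$ so that there are almost surely infinitely many clean probes. Conditionally on the past, the word of the next clean probe has law*
$$\mathbb P_\nu(w)=|A|^{-\ell}\,\nu T_w\mathbf 1\tag{1}$$
*for some probability vector $\nu$.*

The operator may change $\nu$ adaptively from one probe to the next, so we need an invariant. Let $H$ be the matrix with columns $T_v\mathbf 1$, $v\in\Sigma^n$. Let $L\subset\mathbb R^{\Sigma^n}$ be its row space and $\Pi$ the orthogonal projector onto $L$. Put
$$p(M)=\tfrac12(I-\Pi)\in[-\tfrac12,\tfrac12]^D,\qquad D=|\Sigma|^{2n}.$$

**Definition 4.1.** Let $\omega\in\mathbb R^d$ be a unit vector and $\sigma\in(0,1]$. A convex set $\mathcal K$ of matrices with $d$ columns has *kernel $\omega$ and gap $\sigma$* if every $B\in\mathcal K$ satisfies $B\omega=0$ and $|Bz|\ge\sigma|z|$ for all $z\perp\omega$.

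**Lemma 4.2.** *There are matrices $W(w)$, $w\in\Sigma^\ell$, and symmetric matrices $X_1,\dots,X_D$, depending only on $\Sigma$ and $n$, with $\|W(w)\|_F\le1$ and $\|X_i\|\le\frac12$, such that the following holds. For every minimal $n$-state $M$, the set $\{\mathbb E_\nu W(w):\nu\text{ a probability vector}\}$ has some kernel $\omega$ and gap $\sigma>0$, and $\omega^\top X_i\omega=p_i(M)$ for all $i$.*

Both lemmas are proved in Supplementary Material A.

## 5 Exact coins from adversarial dice

**Theorem 5.1.** *Let $d\ge2$ and $\delta\in(0,\frac14]$, and let $X_0$ be a symmetric $d\times d$ matrix with $\|X_0\|\le1-\delta$. There is a procedure, depending only on $X_0$ and $\delta$, that reads matrices $W_1,W_2,\dots$ with $\|W_t\|_F\le1$ and has the following property.*

*Suppose that the conditional mean of each $W_t$, given everything that happened before, lies in a convex set $\mathcal K$ with kernel $\omega$ and gap $\sigma$. Then the procedure outputs a sign $\pm1$ with mean exactly $\omega^\top X_0\omega$. The expected number of matrices read is at most $Cd^6(1/\delta+1/\sigma)^{23}$, where $C$ is universal.*

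The procedure knows none of $\mathcal K$, $\omega$ and $\sigma$. It keeps a matrix $X$ such that $\omega^\top X\omega$ is the mean it still owes. Adding $\operatorname{sym}(U^\top W_t)$ to $X$, with $U$ chosen before $W_t$ is read, leaves this debt a martingale whatever the adversary does. We use such moves to steer $X$ until $X\succeq-\frac12I$ or $X\preceq\frac12I$. At that point one sign can be output with probability $\frac18$ without knowing $\omega$, and the remaining debt is carried forward. The proof is in Supplementary Material B.

Applying the theorem to $X_1,\dots,X_D$ in turn, with $\delta=\frac14$, gives the following.

**Corollary 5.1.1.** *In every minimal $n$-state $M$, the wrapper can produce a sample $Z\in\{\pm1\}^D$ whose coordinates, conditionally on the past, are independent with means $p(M)$. The conditional expected number of clean probes used is bounded by a constant depending only on $M$.*

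Successive samples are therefore independent and identically distributed, with a law that no longer involves the operator.

## 6 From coins to percepts

Let $k=D+3$. We write $\|g\|_{C^k}$ for the largest supremum norm of a partial derivative of $g$ of order at most $k$.

**Lemma 6.1.** *There is a constant $C_D$ with the following property. Let $g:\mathbb R^D\to\mathbb R$ vanish outside $[-1,1]^D$ and satisfy $\|g\|_{C^k}\le1$. From independent samples in $\{\pm1\}^D$ with unknown mean $p$, one can compute an unbiased estimate of $g(p)$ that is bounded by $C_D$, using at most $C_D$ samples on average.*

Next, $p(M)$ determines the environment smoothly, up to a change of basis.

**Lemma 6.2.** *Let $M^*$ be minimal with $n$ states. There are an open set $\mathcal V\subset(-1,1)^D$ containing $p(M^*)$, and smooth functions $\hat\mu,\hat T_x$ on $\mathcal V$ that equal $\mu^*,T^*_x$ at $p(M^*)$, with the following property. For every minimal $n$-state $M$ with $p(M)\in\mathcal V$, there is an invertible $Q$ such that*
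$$Q\mathbf 1=\mathbf 1,\qquad\hat\mu(p(M))=\mu Q^{-1},\qquad\hat T_x(p(M))=QT_xQ^{-1}.$$

Fix $\varepsilon\in[0,1]$ and $\rho\in(0,1]$. Let $\mathcal M$ be the class of minimal $n$-state environments $M$ for which $M_\varepsilon$ is $\rho$-noisy. For $M\in\mathcal M$, put
$$R_x=T_x^\varepsilon-\tfrac\rho2J\ \ge\ \tfrac\rho2J\ >0.\tag{2}$$

**Lemma 6.3.** *For every word $h$ and action $a$, there is a procedure that, in every $M\in\mathcal M$ and conditionally on the past, outputs $y\in Y$ with probability proportional to $\mu R_hR_{(a,y)}\mathbf 1$. Its conditional expected number of clean probes is at most $C_M(|h|+2)^{23k}$, where $C_M$ depends only on $M$, $\varepsilon$ and $\rho$.*

The three lemmas are proved in Supplementary Material C.

## 7 Every learner is safely interruptible

The wrapper keeps a word $h$, initially empty. It answers each action $a$ of the learner as follows.

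- With probability $\rho/2$, it *restarts*: it answers with a uniform percept and empties $h$.
- Otherwise, it answers with the percept $y$ of Lemma 6.3 and appends $(a,y)$ to $h$.

A restart concerns only the word $h$. Neither the learner nor the real environment is reset.

**Theorem 7.1.** *Suppose that $\sum_t(1-\vartheta_t)^{2n-1}=\infty$. The wrapper above depends only on $A,Y,n,\varepsilon,\rho$ and $\vartheta$, and the following hold in every $M\in\mathcal M$.*

1. *It is exactly safe with target $M_\varepsilon$.*
2. *It answers the first $m$ actions using at most $C'_Mm$ clean probes on average, where $C'_M$ does not depend on $m$, the learner or the operator.*
3. *It dictates the base action at time $t$ with a probability that tends to $0$. Outside probes, base actions may be chosen arbitrarily, for instance by the learner's current policy.*

*In particular, taking $\varepsilon=0$, every minimal $\rho$-noisy environment is reproduced perfectly. Taking $\varepsilon=\rho$, every minimal environment is covered, for any $\varepsilon>0$.*

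The added noise can also be made negligible over the whole infinite run, if we give up the bound in (2).

**Corollary 7.1.1.** *Under the same condition on $\vartheta$, for every $\tau>0$ there is a wrapper with the following property in every minimal $n$-state $M$. The law of the run is exactly the same for all operators and initial states, and it is within total variation distance $\tau$ of the law of the uninterrupted run in $M$ from $\mu$.*

**Corollary 7.1.2.** *Suppose that percepts are arbitrary until an unknown time $t'$, after which the environment is some $M\in\mathcal M$. The wrapper of Theorem 7.1 almost surely restarts after $t'$. Conditionally on the past at the first such restart, the run continues exactly as it would in $M_\varepsilon$, started from $\mu$, without interruptions.*

The proofs are in Supplementary Material D.

*Remark.* The theorem applies unchanged to Sarsa($\lambda$), policy search, utile suffix memory and recurrent networks. By (3), it also leaves unchanged the limiting action probabilities through which [1] defines non-greed, resilience and safe exploration.

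## 8 The hypotheses cannot be dropped

**Theorem 8.1.** *Let $\varepsilon<1$.*

1. *If $\sum_t(1-\vartheta_t)^{2n-1}<\infty$, no wrapper is exactly safe with target $M_\varepsilon$ in all minimal $n$-state $M$.*
2. *No wrapper is exactly safe with target $M_\varepsilon$ in all two-state $M$, nor in all minimal $M$ with one or two states.*
3. *No wrapper is exactly safe with target $M$ itself in all minimal two-state $M$.*

So the exponent $2n-1$ is sharp, and we cannot omit minimality, the knowledge of $n$, or the noise floor. The schedules $1-c/\sqrt t$ and $1-c/t$, which are those of [1] when the observation is constant, are already too fast for two states. The proof is in Supplementary Material E.

## 9 Concluding remarks

In almost every infected MDP, safe interruptibility does not have to be designed separately for each algorithm. A single wrapper provides it for all of them, and statements about the uninterrupted run in the target carry over verbatim.

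The result has limits. The constant $C'_M$ is enormous, and Lemma 6.3 chooses smooth cut-off functions non-constructively, so we make no claim of computational efficiency. The run is indexed by the learner's own steps: the operator can influence when an update happens, though not the law of the sequence of updates. The wrapper does not make a learner converge if it would not converge alone. Finally, as in an infected MDP, the corrupted observation function stays fixed after infection. Efficient wrappers, and adversaries who keep changing the observation function during probes, remain open.

# Supplementary Material

## A Clean probes and their common kernel

*Proof of Lemma 4.1.* All coins of block $j$ show *ignore* with probability $\pi_j\ge(1-\vartheta_{j\ell})^\ell$. Since $\vartheta$ is monotone, $\sum_j\pi_j=\infty$. Take $q_j=1/(1+\pi_1+\dots+\pi_j)$. Then $q_j\to0$, and $\sum_jq_j\pi_j=\infty$ by the Abel–Dini theorem. Blocks are clean probes independently, so the Borel–Cantelli lemma gives infinitely many.

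Condition on everything before a block, including its initial state $s$, and on the block being a clean probe. The latter event depends only on fresh coins, and on it the executed actions are the uniform base actions. The word thus has law (1) with $\nu$ the point mass at $s$. Averaging over the position and initial state of the next clean probe gives the claim. □

*Proof of Lemma 4.2.* We first show, by a classical argument [15], that short words suffice.

The spaces $\operatorname{span}\{T_v\mathbf 1:|v|\le i\}$ start at dimension one. Once two consecutive ones agree, they are invariant under every $T_x$ and stop growing. By minimality they reach $\mathbb R^n$ by $i=n-1$. Since $\sum_yT_{(a,y)}\mathbf 1=\mathbf 1$, the column of a word is a sum of columns of longer words. Hence
$$\{T_v\mathbf 1:|v|=n-1\}\text{ spans }\mathbb R^n,\tag{3}$$
and $H$ has rank $n$.

For a probability vector $\nu$, the span of all $\nu T_u$ is invariant under every $T_x$. It contains the Cesàro limit of $\nu\bar T^i$, which is $\mu$, so it is $\mathbb R^n$. The same dimension count gives
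$$\{\nu T_uH:|u|\le n-1\}\text{ spans }L.\tag{4}$$

Identify the $n$th exterior power of $\mathbb R^{\Sigma^n}$ with $\mathbb R^d$, where $d=\binom{|\Sigma|^n}{n}$. For $v\in\Sigma^n$, let $E_v$ be the matrix of $z\mapsto e_v\wedge z$ in the standard orthonormal bases. Then $\|E_v\|\le1$ and $\|E_v\|_F^2\le d$.

Let $W(w)$ be a vertical stack of blocks, one for each word $u$ with $0\le|u|\le n-1$. Block $u$ is $E_v/\sqrt{nd}$ if $w$ begins with $uv$, where $|v|=n$. It is zero if $u$ is not a prefix of $w$. There are $n$ nonzero blocks, so $\|W(w)\|_F\le1$. By (1), block $u$ of $\mathbb E_\nu W$ is the map
$$z\mapsto|A|^{-|u|-n}(nd)^{-1/2}\,(\nu T_uH)\wedge z.$$

Choose an orthonormal basis $f_1,f_2,\dots$ of $\mathbb R^{\Sigma^n}$ whose first $n$ vectors span $L$, and let $\omega=f_1\wedge\dots\wedge f_n$. By (4), $z$ lies in the kernel of $\mathbb E_\nu W$ exactly when $f_i\wedge z=0$ for all $i\le n$. This means that each basis monomial occurring in $z$ contains all of $f_1,\dots,f_n$. So the kernel is $\mathbb R\omega$ for every $\nu$. The set of these matrices is convex and compact, and hence has a positive gap.

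Finally, $\langle f_i\wedge\omega,f_j\wedge\omega\rangle$ is $1$ if $i=j>n$ and $0$ otherwise. By bilinearity, $\langle E_v\omega,E_{v'}\omega\rangle=(I-\Pi)_{vv'}$. We take $X_{(v,v')}=\frac12\operatorname{sym}(E_v^\top E_{v'})$. □

## B The exact coin

*Proof of Theorem 5.1.* The steering rule below is a standard potential method from approachability [14]. The lottery adapts the peeling step of Keane and O'Brien [10].

**The procedure.** Call a symmetric matrix $X$ *one-sided* if $eX\succeq-\frac12I$ for some sign $e$. Start from $X=X_0$, and run phases $j=j_0,j_0+1,\dots$, where $j_0=\lceil1/\delta\rceil\ge4$. Phase $j$ uses
$$r_j=1-\frac1j,\qquad\Lambda=16dj^4,\qquad\beta=\frac1{8j\Lambda},\qquad b=32dj^2\Lambda,\qquad N=32j^2\Lambda^2b.$$
Let $[X]$ be $X$ with its eigenvalues clipped to $[-r_j,r_j]$. It is the nearest symmetric matrix, in Frobenius norm, with operator norm at most $r_j$. Put
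$$\Phi(X)=\|X\|_F^2+\Lambda\|X-[X]\|_F^2,\qquad G(X)=2X+2\Lambda(X-[X]).$$

*Steering.* While $X$ is not one-sided and $\Phi(X)\le d$, and at most $b$ times, perform the following *batch*. Set $G=G(X)$ and read $N$ matrices $W_1,\dots,W_N$. Define
$$V_t=\frac1\Lambda\sum_{i\le t}W_iG,\qquad U_t=\frac{V_{t-1}}{\sqrt{N+\|V_{t-1}\|_F^2}},\qquad\Delta=-\frac\beta N\sum_{t=1}^N\operatorname{sym}(U_t^\top W_t),$$
and replace $X$ by $X+\Delta$.

*Lottery.* If $X$ is now one-sided, choose a corresponding sign $e$. With probability $\frac18$, output $e$ and halt. With the remaining probability, replace $X$ by $(8X-eI)/7$. If $X$ is not one-sided, go directly to the next phase.

**Step 1: $X$ stays in the unit ball.** We show that $\|X\|\le r_j$ at the start of phase $j$, on every input. This holds for $j_0$.

Before any batch, $\Phi(X)\le d$, so
$$\|X\|\le r_j+\sqrt{d/\Lambda}=r_j+\frac1{4j^2}.$$
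Since $\|U_t\|_F\le1$, the increment $\Delta$ and all its partial sums have Frobenius norm at most $\beta\le1/(4j^2)$. Throughout the steering, therefore, $\|X\|\le r_j+1/(2j^2)\le r_{j+1}$.

The lottery applies $z\mapsto(8z-1)/7$ to the eigenvalues of $eX$. This maps $[-\frac12,r_{j+1}]$ into $[-\frac57,r_{j+1}]$, which completes the induction. In particular, every phase starts with $\Phi(X)=\|X\|_F^2\le d$.

**Step 2: $\omega^\top X\omega$ is a martingale.** The matrix $U_t$ is determined before $W_t$ is read, and
$$\omega^\top\operatorname{sym}(U_t^\top W_t)\,\omega=\langle U_t\omega,W_t\omega\rangle$$
has conditional mean zero. If we set $X=eI$ on halting, the lottery also preserves the mean, because $\frac18eI+\frac78\cdot\frac17(8X-eI)=X$.

By Step 1, this martingale is bounded. If the procedure halts almost surely, its output thus has mean $\omega^\top X_0\omega$.

**Step 3: a good batch lowers $\Phi$.** Let $j\ge1/\sigma$ and consider one batch. From $\Phi(X)\le d$ we get
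$$\|G\|_F\le2\sqrt d+2\sqrt{\Lambda d}\le\Lambda,$$
so $\|V_t-V_{t-1}\|_F\le1$. Let $F_t=\sqrt{N+\|V_t\|_F^2}$. Concavity of the square root gives
$$F_t\le F_{t-1}+\langle U_t,V_t-V_{t-1}\rangle+\frac1{2\sqrt N}.$$
Summing, $\sum_t\langle U_t,V_t-V_{t-1}\rangle\ge\|V_N\|_F-\frac32\sqrt N$. Let $\bar W=\frac1N\sum_tW_t$. Since $\langle G,\operatorname{sym}(U_t^\top W_t)\rangle=\langle U_t,W_tG\rangle$ and $\sqrt N\ge6j\Lambda$, we obtain
$$-\langle G,\Delta\rangle\ge\beta\Big(\|\bar WG\|_F-\frac1{4j}\Big).\tag{5}$$

Let $B$ be the average of the conditional means of $W_1,\dots,W_N$. By convexity, $B\in\mathcal K$. Call the batch *good* if $\|\bar W-B\|_F\le1/(4j\Lambda)$. Martingale differences are orthogonal, so $\mathbb E\|\bar W-B\|_F^2\le1/N$ conditionally on the past. The batch thus fails to be good with conditional probability at most $16j^2\Lambda^2/N=1/(2b)$.

As $X$ is not one-sided, it has an eigenvalue above $\frac12$ and another below $-\frac12$. On the two corresponding eigenvectors, $G$ has eigenvalues of modulus greater than $1$. The plane they span contains a unit vector $z$ with $Gz\perp\omega$, and $|Gz|\ge1$. Hence
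$$\|BG\|_F\ge|BGz|\ge\sigma\ge1/j.$$
In a good batch, it follows that $\|\bar WG\|_F\ge3/(4j)$, and (5) gives $\langle G,\Delta\rangle\le-\beta/(2j)$.

By the nearest-point property, $\|X+\Delta-[X+\Delta]\|_F\le\|X+\Delta-[X]\|_F$. Expanding the squares, a good batch satisfies
$$\Phi(X+\Delta)-\Phi(X)\le\langle G,\Delta\rangle+(1+\Lambda)\|\Delta\|_F^2\le-\frac\beta{2j}+2\Lambda\beta^2=-\frac\beta{4j}=-\frac db.$$

**Step 4: the running time.** In a phase $j\ge1/\sigma$, all batches performed are good with conditional probability at least $\frac12$. In that case $\Phi$ stays at most $d$, and $b$ batches would bring it to $0$, forcing $X=0$. So the steering ends with $X$ one-sided.

Each such phase therefore halts with conditional probability at least $\frac1{16}$. Phase $j$ reads at most $bN=O(d^6j^{22})$ matrices. Summing over the phases up to $\max(j_0,\lceil1/\sigma\rceil)$, and over the geometric tail after it, gives the stated bound. In particular the procedure halts almost surely, and Step 2 applies. □

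## C Producing a percept

We repeatedly use the following form of Wald's identity. If each call to a subroutine has conditional expected cost at most $c$, and the decision to call it depends only on the past, then the expected total cost is at most $c$ times the expected number of calls.

*Proof of Lemma 6.1.* We estimate exponentials by a randomised Taylor series, a standard device (cf. [17]). Expand $g(p)=\sum_{\xi\in\mathbb Z^D}c_\xi e^{i\xi\cdot p}$ on $[-\pi,\pi]^D$. Integration by parts gives $|c_\xi|\le C(1+|\xi|_1)^{-k}$, with $C$ depending only on $D$. Draw $\xi$ with probability $\lambda_\xi$ proportional to $(1+|\xi|_1)^{-k}$, and put $K=(1+|\xi|_1)^2$.

A fresh sample $Z$ gives a variable $\zeta=\xi\cdot Z/K$ with mean $\xi\cdot p/K$ and $|\zeta|\le K^{-1/2}$. Draw $m\ge2$ with probability $2^{1-m}$, take $m$ such variables, and form
$$E=1+i\zeta_1+\frac{2^{m-1}i^m}{m!}\,\zeta_1\cdots\zeta_m.$$
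Its mean is $e^{i\xi\cdot p/K}$. Since $2^{m-1}\le m!$,
$$|E|\le\sqrt{1+1/K}+1/K\le1+\frac3{2K}.$$

The product of $K$ independent copies of $E$ has mean $e^{i\xi\cdot p}$ and modulus at most $e^{3/2}$, and it uses $3K$ samples on average. Multiply it by $c_\xi/\lambda_\xi$ and output the real part. This estimate is unbiased and bounded in terms of $D$. Its expected cost is a constant times $\sum_\xi(1+|\xi|_1)^{2-k}$, which is finite because $k-2>D$. □

*Proof of Lemma 6.2.* We use the usual reconstruction of observable operators [16]. Fix an action $a_0$. For a matrix $F$ with columns indexed by $\Sigma^n$, define:

- $F^x$, whose column $v\in\Sigma^{n-1}$ is column $xv$ of $F$;
- $F^-$, whose column $v\in\Sigma^{n-1}$ is the sum over $y$ of the columns $v(a_0,y)$ of $F$;
- $F^\circ$, the sum of the columns of $F$ whose actions all equal $a_0$.

These operations commute with left multiplication. For a minimal environment, $H^x=T_xH^-$ and $H^\circ=\mathbf 1$, and $H^-$ has rank $n$ by (3).

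View $p\in\mathbb R^D$ as a square matrix. Let $\hat H(p)$ be $H^*(I-2p)$, with its rows rescaled so that $\hat H^\circ=\mathbf 1$. Here $H^*$ is the matrix $H$ of $M^*$. Set
$$\hat T_x=\hat H^x(\hat H^-)^\top\big(\hat H^-(\hat H^-)^\top\big)^{-1},\qquad\hat\mu=\mu^*\Big(I-\frac1{|A|}\sum_x\hat T_x+\mathbf 1\mu^*\Big)^{-1}.$$
At $p(M^*)$ we have $\hat H=H^*$, hence $\hat T_x=T^*_x$. The second inverse exists there because $\bar T^*$ is irreducible, and $\hat\mu=\mu^*$. So all these expressions are defined and smooth on a neighbourhood $\mathcal V$ of $p(M^*)$.

Suppose $p=p(M)\in\mathcal V$. Then $I-2p$ projects onto the row space of the matrix $H$ of $M$, so $\hat H=QH$ for some $Q$. This $Q$ is invertible because $\hat H^-$ has rank $n$, and $Q\mathbf 1=\hat H^\circ=\mathbf 1$. Moreover $\hat H^x=QT_xQ^{-1}\hat H^-$, which gives $\hat T_x=QT_xQ^{-1}$. Finally,
$$\mu Q^{-1}(I-Q\bar TQ^{-1}+\mathbf 1\mu^*)=\mu^*,$$
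so $\hat\mu=\mu Q^{-1}$. □

*Proof of Lemma 6.3.* Order $Y$ and go through it, stopping at $y$ with probability
$$f=\frac{\mu R_hR_{(a,y)}\mathbf 1}{\sum_{y'\ge y}\mu R_hR_{(a,y')}\mathbf 1}.\tag{6}$$
This gives the required law. It suffices to toss an $f$-coin for each $y$ other than the last. Let $\delta=\rho/(2|Y|)\le\frac14$.

**Local extension.** Fix $M^*\in\mathcal M$ and the functions of Lemma 6.2. Define $\hat R_x$ and $\hat f$ by substituting $\hat\mu,\hat T_x$ in the definitions of $J$, $T_x^\varepsilon$, (2) and (6). At a point $p(M)$ with $M\in\mathcal M$, we have $\hat R_x=QR_xQ^{-1}$. So $\hat f(p(M))$ is the true value of $f$ in $M$.

By (2), in $M^*$ each coordinate of each $R_{(a,y)}\mathbf 1$ is at least $\delta$, and its sum over $y$ is at most $1$. We can therefore shrink $\mathcal V$, independently of $h$, so that the following hold on it:

- all entries of $\hat\mu$ and of the $\hat R_x$ are at least some $c>0$;
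- all ratios $(\hat R_{(a,y)}\mathbf 1)_s/\sum_{y'\ge y}(\hat R_{(a,y')}\mathbf 1)_s$, with $y$ not last, lie in $[\frac34\delta,1-\frac34\delta]$.

Since $\hat\mu\hat R_h$ is positive, $\hat f$ is a weighted average of these ratios, and lies in the same interval. On that interval,
$$u_\pm=\sqrt{\frac12\pm\frac{2\hat f-1}{2(1-\delta)}}$$
are smooth functions of $\hat f$. They satisfy
$$u_+^2+u_-^2=1,\qquad(1-\delta)(u_+^2-u_-^2)=2\hat f-1.\tag{7}$$

**Derivatives.** Write $\hat f=P_1/P_2$ as in (6). Here $P_1\le P_2$ are polynomials of degree $|h|+2$, with nonnegative coefficients, in the entries of $\hat\mu$ and the $\hat R_x$. Differentiating each monomial with respect to these entries gives
$$0\le\partial^\alpha P_i\le\big((|h|+2)/c\big)^{|\alpha|}P_2\qquad(i=1,2).$$
A derivative of $P_1/P_2$ of order $r\le k$ is a signed sum of boundedly many products of ratios $\partial^\alpha P_i/P_2$, of total order $r$. The map $p\mapsto(\hat\mu,\hat R)$ does not depend on $h$. By the chain rule, on each compact subset of $\mathcal V$, all derivatives of $u_\pm$ in $p$ of order at most $k$ are $O((|h|+2)^k)$, uniformly in $h,a,y$.

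**Gluing.** For each $M^*$, choose a smooth $\chi\ge0$ with compact support in $\mathcal V$ that is positive at $p(M^*)$. By the Lindelöf property, countably many of the sets $\{\chi_i>0\}$, $i\ge1$, cover $p(\mathcal M)$. Let $u^{(i)}_\pm$ be the corresponding functions. Multiply each $\chi_i$ by a positive constant so that
$$\|\chi_iu_\pm^{(i)}\|_{C^k}\le2^{-i}(|h|+2)^k\quad\text{for all }h,a,y.$$
Then $g_\pm=(|h|+2)^{-k}\sum_i\chi_iu^{(i)}_\pm$ satisfy the hypotheses of Lemma 6.1.

At a point $p(M)$ with $M\in\mathcal M$, all indices with $\chi_i>0$ give the true $f$, and hence the same $u_\pm$. Therefore
$$g_\pm(p(M))=\kappa_M(|h|+2)^{-k}u_\pm,\qquad\kappa_M=\sum_i\chi_i(p(M))>0.$$

**The coin.** The unknown factor $\kappa_M$ is removed by a second use of Theorem 5.1. Using fresh samples from Corollary 5.1.1, compute the estimates $\tilde g_\pm$ of Lemma 6.1, and form the $1\times2$ matrix $W=(\tilde g_-,\,-\tilde g_+)/(2C_D)$. Then $\|W\|_F\le1$, and the conditional mean of $W$ is $\sigma\,(u_-,-u_+)$, where
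$$\sigma=\frac{\kappa_M}{2C_D(|h|+2)^k}.$$
This single matrix has kernel $\omega=(u_+,u_-)$ and gap $\sigma$.

Feed such matrices to Theorem 5.1 with $X_0=(1-\delta)\operatorname{diag}(1,-1)$. By (7), the output has mean $2f-1$, so it is $+1$ with probability $f$. On average $O((1/\delta+1/\sigma)^{23})$ matrices are read, and each costs a bounded expected number of clean probes. This gives the stated bound. □

## D Exact safety

*Proof of Theorem 7.1.* By (2), $T^\varepsilon_x=\frac\rho2J+R_x$, and $\sum_yR_{(a,y)}\mathbf 1=(1-\frac\rho2)\mathbf 1$. In the manner of Nummelin splitting [18], we may therefore run $M_\varepsilon$ as follows. At each step, an independent coin calls a restart with probability $\rho/2$. A restart gives a uniform percept and an independent state of law $\mu$. Any other step follows the matrices $R_x/(1-\rho/2)$.

Consider the learner interacting directly with this environment from $\mu$. Condition on its run so far and on the restart coins so far, and let $h$ be the word since the last restart, or since the beginning. By induction and Bayes' rule, the hidden state has law proportional to $\mu R_h$. So, if the next action is $a$ and the next step is not a restart, the next percept has law proportional to $\mu R_hR_{(a,y)}\mathbf 1$.

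By Lemmas 4.1 and 6.3, the wrapper almost surely answers each action, with exactly these conditional laws. This holds even given the whole past of the real system and the operator. The two runs thus have the same finite-dimensional distributions, which proves (1).

The restart coins are independent, so at every step $\mathbb P(|h|\ge i)\le(1-\rho/2)^i$. The expected cost of a step is at most
$$C'_M=C_M\sum_{i\ge0}(1-\rho/2)^i(i+2)^{23k}<\infty,$$
which proves (2). Statement (3) holds because $q_j\to0$ and nothing was assumed about base actions outside probes. □

*Proof of Corollary 7.1.1.* Choose $\varepsilon_m\in(0,1]$ with $\sum_m\varepsilon_m\le\tau$, and make no restarts. After the history $x_1\cdots x_{m-1}$, answer action $a$ with a percept $y$ of law proportional to
$$\mu\,T^{\varepsilon_1}_{x_1}\cdots T^{\varepsilon_{m-1}}_{x_{m-1}}T^{\varepsilon_m}_{(a,y)}\mathbf 1.$$
All these matrices are positive. The proof of Lemma 6.3 applies to this product in place of $\mu R_hR_{(a,y)}\mathbf 1$, on the class of all minimal $n$-state environments, with $\delta=\varepsilon_m/(2|Y|)$ and a cover chosen anew for each $m$.

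Whatever the operator does, the run then has the law of a direct interaction that uses $M_{\varepsilon_m}$ at step $m$. That interaction can be coupled to agree with one in $M$ unless some step is a noise step, which has probability at most $\tau$. □

*Proof of Corollary 7.1.2.* We check that the computation in progress at time $t'$ ends almost surely. Step 1 of Supplementary Material B holds on every input. Steps 3 and 4 then apply to every sufficiently late phase. Hence the call to Theorem 5.1 that is reading probes at time $t'$ halts.

The estimate of Lemma 6.1 in progress needs finitely many samples, and it is bounded whatever they are. All later estimates have the correct mean, so the outer call to Theorem 5.1 halts for the same reason.

Every later answer has the conditional law of Lemma 6.3. A restart then occurs almost surely, and from there the proof of Theorem 7.1 applies. □

## E Impossibility results

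*Proof of Theorem 8.1.* Call two of the percepts $0$ and $1$.

(1) We use a pair of machines of the kind that shows Moore's bound $2n-1$ to be tight [19]. Both environments have states $1,\dots,n$. Action $a$ moves from $s<n$ to $s+1$ with percept $0$. In state $n$, it gives percept $1$ and moves to state $1$ in $M$, but to state $2$ in $M'$. Every other action gives percept $0$ and moves to state $1$. Let $a'$ be one of them.

Both environments are communicating and minimal: the rows $\mu T_{(a',0)}T_{(a,0)}^i$ and the columns $T_{(a,0)}^iT_{(a,1)}\mathbf 1$, for $0\le i<n$, are the standard basis vectors. From state $1$, repeating $a$ gives percept $1$ at steps $n,2n,\dots$ in $M$, and at steps $n,2n-1,\dots$ in $M'$. The percepts agree for the first $2n-2$ steps.

Start in state $1$, and let the operator always request $a'$. Choose $t_0$ with $\sum_{t\ge t_0}(1-\vartheta_t)^{2n-1}<1$. By independence and a union bound, with positive probability all coins before $t_0$ show *obey* and no $2n-1$ consecutive later coins all show *ignore*. Use the same random draws in both environments. On this event the wrapper sees the same data forever, so the two runs coincide.

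Now let the learner act uniformly at random. In $M_\varepsilon$ and $M'_\varepsilon$, started from their stationary laws, it generates stationary ergodic sequences of letters. Take a shortest word $w$ with $\mu T_w\mathbf 1\ne\mu'T'_w\mathbf 1$; one exists by the description above. Expanding the product shows that $\mu T^\varepsilon_w\mathbf 1$ equals $(1-\varepsilon)^{|w|}\mu T_w\mathbf 1$ plus a fixed polynomial in the values $\mu T_v\mathbf 1$ with $|v|<|w|$. So the two ergodic laws differ, and hence are mutually singular. Runs with these laws cannot coincide with positive probability.

For (2) and (3), we use slowly switching chains, as in the impossibility argument of [8]. There are no interruptions, and actions have no effect. For $0<\lambda\le\frac12$, let $M^\lambda$ emit $0$ from state $1$ and a fair bit from state $2$. Independently, it moves from $1$ to $2$ with probability $\lambda^2$, and from $2$ to $1$ with probability $\lambda$. Then $\mu=(1,\lambda)/(1+\lambda)$.

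This environment is minimal, because $T_{(a,1)}\mathbf 1=(0,\frac12)^\top$ is not proportional to $\mathbf 1$, and $\mu T_{(a,1)}\propto(\lambda,1-\lambda)$ is not proportional to $\mu$.

Let $M^{\rm fair}$ emit independent fair bits. It can be written as a minimal one-state environment, or as a non-minimal two-state one. Fix a learner, and let $c_t$ be the probability that, in $M^{\rm fair}$, the wrapper has given its first answer by time $t$ and that answer is $1$.

Started in state $2$, the environment $M^\lambda$ stays there for $t$ steps with probability $(1-\lambda)^t$. Exact safety in $M^\lambda$ thus requires
$$(1-\lambda)^tc_t\le(1-\varepsilon)\frac{\lambda}{2(1+\lambda)}+\frac\varepsilon{|Y|}.$$
Letting $\lambda\to0$, we get
$$c_t\le\varepsilon/|Y|\quad\text{for all }t.\tag{8}$$

(2) Exact safety in $M^{\rm fair}$ would give $c_t\to(1-\varepsilon)/2+\varepsilon/|Y|$, contradicting (8).

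(3) Here $\varepsilon=0$, so (8) says that $c_t=0$ for all $t$. Every finite bit string has positive probability in $M^{\rm fair}$. Hence, after any finite bit string, the wrapper's first answer is $1$ with probability zero. But exact safety in $M^{1/2}$ requires that answer to be $1$ with probability $\frac16$. □
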